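# Does the Learning Rate Game Train the GAN? A Long-Horizon Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Mounjid proposed tuning generative adversarial networks (GANs) through a zero-sum game in which each network picks its own clipped learning rate and the payoff is the objective at a terminal time. This paper asks whether optimal play in that game trains the GAN. For the objective $w\theta$, on which every preset schedule of positive learning rates fails, the answer depends on each player's ratio of upper to lower clipping bound. If the ratios are equal, the value tends to the minimax value at an exponential rate, which is computed exactly. For an arithmetic progression of horizons, an exact equilibrium path is found, and it spirals into the Nash equilibrium. The decay of the value survives small multiplicative gradient noise. If the ratios differ, the value explodes, for bilinear objectives in every dimension.

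Thus competition over learning rates can produce convergence, although neither player is rewarded for converging.

## 1 Introduction

A GAN (Goodfellow et al., 2014) is trained by letting a discriminator with parameters $w$ ascend an objective $g(w,\theta)$ while a generator with parameters $\theta$ descends it. A basic obstacle is rotation: on bilinear objectives, the gradient flow circles the Nash equilibrium forever (see for instance Mescheder et al., 2018).

Much is known about learning rates prescribed by a designer. Heusel et al. (2017) separate the two time scales. Shugart and Altschuler (2025) show that no preset schedule of nonnegative step sizes converges on bilinear games, and they restore convergence with negative steps. Bowling and Veloso (2002) obtain convergence in $2\times2$ games with the feedback rule "win or learn fast" (WoLF), which both players are assumed to obey.

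Guo and Mounjid (2021) instead let the networks choose their rates selfishly. They study the resulting Isaacs equation on a fixed horizon, and show that poor choices of rates can make the payoff explode. They do not examine where optimal choices lead. Strategic learning rates also appear in Ashkenazi-Golan et al. (2026), with constant rates and in a pricing game where convergence is automatic. We know of no earlier study of whether the learning rate game solves the minimax problem from which it is built.

**Our work.** Call the quotient of a player's largest and smallest admissible rates its *clipping ratio*.

- For $g=w\theta$ and equal ratios, the value decays at an explicit exponential rate, with matching upper and lower bounds. Against any optimal strategy of the winning player, a fixed reply drives the parameters to the equilibrium. For an arithmetic progression of horizons, this play is an exact saddle point (Theorem 1).
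- For unequal ratios, the value explodes in favor of the player with the larger ratio, even if that player is always the slower one. This holds in every dimension, and the scalar exponent is explicit (Theorem 2).
- Equal ratios are necessary and sufficient for the value to converge to the minimax value on all strongly concave-convex objectives (Corollary 1).
- The exponential decay of the value persists under small noise (Theorem 3).

The decay is not a growth exponent of the kind studied in escape rate games (Akian et al., 2024). With equal ratios either player can keep the norm constant, so that exponent is zero. The decay comes from a contest over the *sign* of the terminal payoff.

Several tools are borrowed. Integration along the angle is classical for planar switched systems (Margaliot and Langholz, 2003). The lower bound adapts Hopf's formula (Bardi and Evans, 1984), the convexification behind Pontryagin's (1967) alternating integral, and the stability property of Krasovskii and Subbotin (1988). The nodal argument for noise follows Matano (1982).

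**Notations.**

- $q=(w,\theta)$, and $g_w,g_\theta$ are the partial gradients of $g$.
- $k^\pm=\max(\pm k,0)$, and $\operatorname{arccot}$ takes values in $(0,\pi)$.
- $t$ is the elapsed time and $\tau=T-t$ is the time to go.
- $c,C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the clipping bounds.

## 2 GANs: Cycling and Learning Rates

**A bilinear GAN.** Take centered scalar data, a generator $Z-\theta$ with $Z$ centered, and a linear critic $x\mapsto wx$. The Wasserstein objective is $g=w\theta$, with equilibrium $q=0$ and minimax value $0$. With learning rates $a,b>0$, the gradient flow is

$$\dot w=a\theta,\qquad \dot\theta=-bw. \tag{1}$$

**Example of preset rates.** If $a$ and $b$ depend only on time, the flow of (1) is linear with determinant one. It therefore cannot send every initial point to $0$.

**Example of feedback rates.** Along (1), we have $\frac{d}{dt}|q|^2=2(a-b)g$. Under WoLF the losing player is the faster one, so $|q|$ decreases. Either player can stop this decrease by copying the other's rate. The winner seems to have every reason to do so, since its gain is proportional to $|q|^2$. Theorem 1 shows that it cannot afford to.

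## 3 Game Formulation of GANs Training

### 3.1 The Learning Rate Game

The model of Guo and Mounjid (2021), with a constant base rate $\eta\ge0$, is

$$dw=a\,g_w\,dt+a\sqrt\eta\,\sigma_w\,dW^1,\qquad d\theta=-b\,g_\theta\,dt+b\sqrt\eta\,\sigma_\theta\,dW^2. \tag{2}$$

Here $g_w,g_\theta,\sigma_w,\sigma_\theta$ are Lipschitz functions of $q$, and $W^1,W^2$ are independent Brownian motions. The discriminator chooses $a(t)\in[a_-,a_+]$ and the generator chooses $b(t)\in[b_-,b_+]$, where $0<a_-<a_+$ and $0<b_-<b_+$. The clipping ratios are

$$\rho_w=a_+/a_-,\qquad \rho_\theta=b_+/b_-.$$

In the original model the two intervals coincide.

Guo and Mounjid write the value as a min-max over controls. We use nonanticipative strategies $\alpha,\beta$, the standard setting for the Isaacs equation. For $\varphi$ continuous with quadratic growth and $q(0)=q$, set

$$S_\tau\varphi(q)=\inf_\beta\sup_a\mathbb E[\varphi(q(\tau))]=\sup_\alpha\inf_b\mathbb E[\varphi(q(\tau))],\qquad v(\tau,q)=S_\tau g(q). \tag{3}$$

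The Hamiltonian is the sum of a term in $a$ and a term in $b$, so the Isaacs condition holds. We use the following classical consequences (Evans and Souganidis, 1984; Fleming and Souganidis, 1989; Buckdahn and Li, 2008). The two expressions in (3) agree, $(S_\tau)$ is a monotone and positively homogeneous semigroup, and $S_\tau\varphi(q)$ is a continuous viscosity solution of the Isaacs equation. These facts extend from Lipschitz to quadratically growing $\varphi$ by approximation, because the moments of (2) are bounded uniformly in the controls.

Except in Proposition 1 and Section 5.3, we take $\eta=0$. Optimal strategies then exist. Indeed, for fixed $b$ the map $a\mapsto q(T)$ is weak-$*$ continuous, and the nonanticipative maps form a closed subset of a product of weak-$*$ compact sets.

A *switching rule* is a strategy that holds its control constant between finitely many successive hitting times of $(t,q(t))$. Against any strategy it produces a unique play, constructed one switch at a time.

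### 3.2 Imitation and Batch Size

**Proposition 1.** *Suppose that $[b_-,b_+]=\gamma[a_-,a_+]$ for some $\gamma>0$. Let $q^a$ solve (2) with $b=\gamma a$. Then*

$$\inf_a\mathbb E[g(q^a(T))]\le v(T,q)\le\sup_a\mathbb E[g(q^a(T))].$$

*If $\eta=0$ and $\phi_s$ is the flow of $(g_w,-\gamma g_\theta)$, then $v(T,q)=g(\phi_s(q))$ for some $s\in[a_-T,a_+T]$.*

*Proof (For Proposition 1).* Use $\beta[a]=\gamma a$ and $\alpha[b]=b/\gamma$ in (3). If $\eta=0$, then $q^a(T)=\phi_s(q)$ with $s=\int_0^Ta\,dt$, and the intermediate value theorem applies. ∎

For $\gamma=1$, the process $q^a$ follows the batch size dynamics of Guo and Mounjid with scaling factor $1/a$. Their learning rate game thus lies between a best and a worst batch size schedule.

For $g=w^\top A\theta$, the flow $\phi$ conserves $\gamma|w|^2+|\theta|^2$. Hence equal ratios keep the value bounded in every dimension.

## 4 The Bilinear Differential Game

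Let $g=w\theta$. Write $q=r(\sin\psi,\cos\psi)$, with $\psi$ lifted to $\mathbb R$, and $z=\tan\psi=w/\theta$. Then (1) becomes

$$\dot\psi=\nu(\psi;a,b):=a\cos^2\psi+b\sin^2\psi,\qquad \frac{d}{dt}\log r^2=(a-b)\sin2\psi. \tag{4}$$

By homogeneity, $v(\tau,q)=r^2f(\tau,\psi)$. The function $f$ is $\pi$-periodic in $\psi$ and is a viscosity solution of

$$f_\tau=\min_b\max_a\{\nu f_\psi+(a-b)\sin(2\psi)f\},\qquad f(0,\psi)=\tfrac12\sin2\psi. \tag{5}$$

### 4.1 Control of the Terminal Angle

Put $\omega_{ij}=\sqrt{a_ib_j}$ for $i,j\in\{+,-\}$, and

$$F(\psi)=\int_0^\psi\frac{\omega_{+-}\,ds}{\nu(s;a_+,b_-)},\qquad G(\psi)=\int_0^\psi\frac{\omega_{-+}\,ds}{\nu(s;a_-,b_+)}.$$

Both maps are increasing, commute with translation by $\pi$, and fix every multiple of $\pi/2$. The angles from which the constant pairs $(a_+,b_-)$ and $(a_-,b_+)$ reach $\xi$ in time $\tau$ are, respectively,

$$X_\tau(\xi)=F^{-1}(F(\xi)-\omega_{+-}\tau),\qquad Y_\tau(\xi)=G^{-1}(G(\xi)-\omega_{-+}\tau).$$

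For a target $[\xi_1,\xi_2]$, call $[X_\tau(\xi_1),Y_\tau(\xi_2)]$ the *discriminator's corridor*, and $[Y_\tau(\xi_1),X_\tau(\xi_2)]$ the *generator's corridor*.

**Lemma 1.** *If a player's corridor has positive width for all $\tau\in[0,T]$, that player has a switching rule that keeps $\psi$ in the corridor once it is there.*

*Proof (For Lemma 1).* While $a=a_+$, the quantity $F(\psi)+\omega_{+-}\tau$ is nondecreasing in $t$, so the lower wall cannot be crossed. While $a=a_-$, the quantity $G(\psi)+\omega_{-+}\tau$ is nonincreasing, so the upper wall cannot be crossed. The discriminator plays $a_+$ until the upper wall is reached, then $a_-$ until the lower wall is reached, and so on. The width is bounded below, so there are finitely many switches. The generator does the same with $b_+$ and $b_-$. ∎

### 4.2 Trading Radius for Time

Since $\dot\psi>0$, the angle can serve as a clock. For $k\in\mathbb R$, which acts as a price of time,

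$$\frac{d}{d\psi}\big(\log r^2-2kt\big)=m(\psi,k;a,b):=\frac{(a-b)\sin2\psi-2k}{\nu(\psi;a,b)}. \tag{6}$$

Define $M(\psi,k)=\max_a\min_bm$ and $\Gamma(k)=\int_0^\pi M(\psi,k)\,d\psi$.

**Lemma 2.** *The function $m$ has the following saddle point $(a_k,b_k)$.*

| Sign of $z$ | Range of $k$ | $(a_k,b_k)$ |
|---|---|---|
| $z>0$ | $k<-b_+z$ | $(a_-,b_+)$ |
| $z>0$ | $-b_+z<k<a_+/z$ | $(a_+,b_+)$ |
| $z>0$ | $k>a_+/z$ | $(a_+,b_-)$ |
| $z<0$ | $k<a_-/z$ | $(a_-,b_+)$ |
| $z<0$ | $a_-/z<k<-b_-z$ | $(a_-,b_-)$ |
| $z<0$ | $k>-b_-z$ | $(a_+,b_-)$ |

*In each case $a_k$ is the only best reply to $b_k$. Moreover, $\Gamma(0)=\log(\rho_w/\rho_\theta)$ and $\Gamma'=-2P$, where $P(k)$ is the duration of a half-turn under $(a_k,b_k)$. For $k\ge0$,*

$$P(k)=\frac{\operatorname{arccot}(k/\omega_{++})}{\omega_{++}}+\frac{\operatorname{arccot}(k/\omega_{--})}{\omega_{--}}+\frac{2\arctan(k/\omega_{+-})}{\omega_{+-}}. \tag{7}$$

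*For $k<0$, replace $k$ by $|k|$ and $\omega_{+-}$ by $\omega_{-+}$.*

*Proof (For Lemma 2).* We have

$$dt=\frac{dz}{a+bz^2},\qquad m\,d\psi=\Big(\frac{2z}{1+z^2}-\frac{2(bz+k)}{a+bz^2}\Big)dz.$$

Thus $\partial_am$ has the sign of $bz+k$, and $\partial_bm$ has the sign of $z(kz-a)$. This gives the table and the uniqueness.

At $k=0$, the half-lines $z>0$ and $z<0$ contribute $\log(a_+/b_+)$ and $\log(b_-/a_-)$ to $\Gamma$. Away from the thresholds, $\partial_kM=-2/\nu(\psi;a_k,b_k)$, so $\Gamma'=-2P$. Integrating $dt$ over the four arcs on which $(a_k,b_k)$ is constant gives (7) and its analogue for $k<0$. ∎

## 5 Analysis of the Value and of Optimal Play

### 5.1 Equal Clipping Ratios

Let $g=w\theta$ and $\rho_w=\rho_\theta=\kappa^2$, with $\kappa>1$. Multiplying $w$ by a positive constant multiplies $a$ and divides $b$ by that constant. After also rescaling time, we may assume that **both intervals are $[1/\kappa,\kappa]$**. To return to the original time, multiply the exponents below by $\sqrt{a_+b_-}$.

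Set

$$d_1(k)=\frac1{1+k^2}-\frac1{\kappa^2+k^2},\qquad d_2(k)=\frac1{\kappa^{-2}+k^2}-\frac1{1+k^2}.$$

The function $P$ is now even, and for $k>0$,

$$-P'(k)=h(k):=d_2(k)-d_1(k)=\frac{(\kappa-\kappa^{-1})^2(1-k^2)}{(1+k^2)(\kappa^2+k^2)(\kappa^{-2}+k^2)}. \tag{8}$$

Since $P(0)=\frac\pi2(\kappa+\kappa^{-1})>\pi=P(\infty)$, the equation $P(k)=\pi$ has exactly one positive root $k^*$, and $k^*<1$. Integration by parts gives

$$D(k):=2\int_0^k(P-\pi)\,ds=2k(P(k)-\pi)+\log\Big(1+\frac{(\kappa-\kappa^{-1})^2k^2}{(1+k^2)^2}\Big),\qquad k\ge0.$$

So $D$ increases on $[0,k^*]$ and then decreases to $0$. Define

$$\lambda=\frac{D(k^*)}{\pi}=\frac1\pi\log\Big(1+\Big(\frac{(\kappa-\kappa^{-1})k^*}{1+(k^*)^2}\Big)^2\Big)>0. \tag{9}$$

Then

$$\Gamma(k)=-2\pi k-\operatorname{sgn}(k)D(|k|),\qquad 0\le D\le\pi\lambda. \tag{10}$$

At $k=k^*$, Lemma 2 gives the switching rules

$$a^*=\begin{cases}1/\kappa,& w/\theta<-\kappa k^*,\\ \kappa,&\text{otherwise,}\end{cases}\qquad b^*=\begin{cases}\kappa,&0<w/\theta<\kappa/k^*,\\ 1/\kappa,&\text{otherwise.}\end{cases}$$

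Let $q^*(t)$ be the path that they generate from $q$. By (6) and (10), each half-turn of this spiral lasts $\pi$ and multiplies $|q^*|^2$ by $e^{-\pi\lambda}$. Finally, put

$$\psi^*=\tfrac12\operatorname{arccot}(k^*/\kappa),\qquad \delta(T,q)=\sin\big(2(\psi-X_T(0))\big).$$

**Theorem 1.** *Let $q\ne0$ and $T\ge0$.*

1. *(Value.) $v(T,q)$ has the sign of $\delta(T,q)$, and*
$$c\,|\delta(T,q)|\,e^{-\lambda T}|q|^2\le|v(T,q)|\le Ce^{-\lambda T}|q|^2.$$
2. *(Exact equilibrium.) Suppose that $q^*(T)$ has angle $\psi^*$ modulo $\pi$, which happens for an arithmetic progression of horizons with step $\pi$. Then $v(T,q)=g(q^*(T))$. The generator has an optimal strategy whose play against every optimal strategy of the discriminator is $q^*$.*
3. *(Every horizon.) Suppose that $\delta(T,q)>0$ and that the discriminator uses any optimal strategy. If the generator uses $b^*$, then*
$$c\,\delta(T,q)\,e^{-\lambda t}|q|^2\le|q(t)|^2\le Ce^{-\lambda t}|q|^2,\qquad 0\le t\le T.$$
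*The lower bound holds for every reply of the generator.*

In item 3, the generator concedes at most $C/\delta(T,q)$ times the value. When $\delta<0$, the same statement holds with the players exchanged.

The proof uses two lemmas. Since $\nu(\psi+\pi/2;a,b)=\nu(\psi;b,a)$, we have

$$Y_\tau(\xi+\tfrac\pi2)=X_\tau(\xi)+\tfrac\pi2,\qquad X_\tau(\xi+\tfrac\pi2)=Y_\tau(\xi)+\tfrac\pi2. \tag{11}$$

Both $X_\tau$ and $Y_\tau$ are $\kappa^2$-Lipschitz in $\xi$, and both stay within $\pi$ of $\xi-\tau$. Let $\epsilon_0=\pi/(8\kappa^2)$.

**Lemma 3.** *Suppose that $\varphi(q)\le|q|^2$, and that $\varphi\le0$ at all angles in $[\xi+\epsilon_0,\xi+\frac\pi2-\epsilon_0]+\pi\mathbb Z$. Then the generator has a switching rule guaranteeing $\varphi(q(T))\le Ce^{-\lambda T}|q(0)|^2$.*

*Proof (For Lemma 3).* Under $b^*$ we have $m\le M$ at $k=k^*$, whatever $a$ is. By (6) and (10),

$$\log\frac{r(t)^2}{r(0)^2}\le2k^*t-(2k^*+\lambda)(\psi(t)-\psi(0))+C. \tag{12}$$

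By (11), the generator's corridors for the given arcs have width at least $\pi/2-2\kappa^2\epsilon_0=\pi/4$. Let the generator play $b^*$ until $\psi$ enters one of them, and use Lemma 1 afterwards. If an entry occurs, the payoff is nonpositive. Otherwise $\psi$ stays between two consecutive corridors. Then $\psi(T)-\psi(0)\ge T-C$, and (12) gives the bound. ∎

The next lemma is the main construction. It is proved in Appendix A.

**Lemma 4.** *There is a function $\Psi:\mathbb R^2\to\mathbb R$, upper semicontinuous in $\psi$ and convex in $k$, with the following properties.*

- *(a) The map $\psi\mapsto\Psi(\psi,k)+\int_0^\psi M(s,k)\,ds$ is nondecreasing for every $k$, and constant for $k=k^*$.*
- *(b) For $0<\psi<\pi/2$, the function $\Psi(\psi,\cdot)$ is differentiable. Its minimum is $\log(\frac12\sin2\psi)$, attained at $k=\kappa\cot2\psi$.*
- *(c) Uniformly on $\mathbb R^2$,*
$$\Psi(\psi,k)=\lambda\psi+2F(\psi)k^++(\pi-2G(\psi))k^--\log(1+|k|)+O(1).$$

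*Proof (For Theorem 1).*

**Step 1: sign and upper bound.** The map $(w,\theta)\mapsto(\theta,-w)$ exchanges the players and changes the sign of $g$. By (3),

$$f(\tau,\psi+\pi/2)=-f(\tau,\psi). \tag{13}$$

By (11), the discriminator's corridor for $[0,\pi/2]$ is the closure of

$$\Omega=\{(\tau,\psi):\ \tau\ge0,\ X_\tau(0)<\psi<X_\tau(0)+\pi/2\}.$$

Lemma 1 gives $f\ge0$ on $\overline\Omega$. The gaps between the $\pi$-translates of $\Omega$ are the generator's corridors for $[\pi/2,\pi]+\pi\mathbb Z$, and $f\le0$ there. In particular, $f=0$ on the walls of $\Omega$. Lemma 3 with $\varphi=g$, together with (13), gives the upper bound in item 1.

**Step 2: lower bound.** Define

$$\ell(\tau,\psi)=\inf_k\{2k\tau+\Psi(\psi,k)\}.$$

This function is upper semicontinuous, and concave in $\tau$. Let $L=F(\psi)+\tau$ and $U=\pi/2-G(\psi)-\tau$. For $\tau\ge0$, the set $\{L>0,U>0\}$ is $\Omega$. By (c),

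$$2k\tau+\Psi=\lambda\psi+2Lk^++2Uk^--\log(1+|k|)+O(1).$$

Hence $\ell=-\infty$ unless $L,U>0$. On $\Omega$, the quantities $L,U$ are comparable to the distances from $\psi$ to the two walls, and $\psi=-\tau+O(1)$. Minimizing over $k$ gives

$$\ell=-\lambda\tau+\log\min(L,U)+O(1)\quad\text{on }\Omega. \tag{14}$$

We claim that $e^\ell$ is a subsolution of (5) in $\Omega$. Fix a constant control $b$ and angles $\psi_0<\psi_1$. Let $\mathcal K$ be the set of pairs $(s,y)$, consisting of the elapsed time and the increment of $\log r^2$, that the discriminator can realize between these angles. For each $\psi$, the point $(1,(a-b)\sin2\psi)/\nu$ describes a segment as $a$ varies. Thus $\mathcal K$ is an integral of segments, so it is compact and convex. It follows that

$$\Theta(\tau)=\max_{(s,y)\in\mathcal K}\{\ell(\tau-s,\psi_1)+y\},\qquad\tau\in\mathbb R,$$

is concave and upper semicontinuous.

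Convexity of $\Psi(\psi_1,\cdot)$ gives $\sup_\tau\{\ell(\tau,\psi_1)-2k\tau\}=\Psi(\psi_1,k)$. Therefore, by (a),

$$\sup_\tau\{\Theta(\tau)-2k\tau\}=\Psi(\psi_1,k)+\int_{\psi_0}^{\psi_1}\max_am(\psi,k;a,b)\,d\psi\ge\Psi(\psi_0,k).$$

Biconjugation yields $\Theta\ge\ell(\cdot,\psi_0)$. In other words, against every constant $b$, the discriminator can reach $\psi_1$ with $r^2e^\ell$ no smaller than it was at $\psi_0$.

Now let a smooth function $\phi$ touch $e^\ell$ from above at $(\tau_0,\psi_0)\in\Omega$, with $\tau_0>0$. Along the path just found, the increment of $r^2\phi$ is nonnegative. Divide by the elapsed time and let $\psi_1\downarrow\psi_0$. For every $b$, this gives

$$\phi_\tau\le\max_a\{\nu\phi_\psi+(a-b)\sin(2\psi)\phi\}\quad\text{at }(\tau_0,\psi_0),$$

which proves the claim.

We have $e^\ell=f=0$ on the walls, and $e^\ell=f$ at $\tau=0$ by (b). In the variable $\psi-X_\tau(0)$, the set $\Omega\cap\{\tau<T\}$ is a rectangle, and (5) is still a min-max of linear equations with Lipschitz coefficients. For such equations, a bounded upper semicontinuous subsolution lies below a continuous solution if it does so on the parabolic boundary (Crandall et al., 1992, Theorem 8.2, after multiplication by $e^{-K\tau}$ with $K$ large). Thus $f\ge e^\ell$ on $\Omega$. With (13) and (14), this completes item 1.

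**Step 3: exact equilibrium.** Lift the initial angle $\psi_0$ so that the spiral ends at $\psi^*$. By (a),

$$\Psi(\psi_0,k)\le\Psi(\psi^*,k)+\int_{\psi_0}^{\psi^*}M(s,k)\,ds,$$

with equality at $k^*$. By (b) and the identity $\partial_kM=-2/\nu$, the right side has derivative $-2T$ at $k^*$. The left side is convex, so it has the same derivative there. The infimum defining $\ell(T,\psi_0)$ is therefore attained at $k^*$, and

$$\ell(T,\psi_0)=2k^*T+\int_{\psi_0}^{\psi^*}M(s,k^*)\,ds+\log\big(\tfrac12\sin2\psi^*\big).$$

In particular $(T,\psi_0)\in\Omega$. By Step 2 and (6),

$$v(T,q)\ge|q|^2e^{\ell(T,\psi_0)}=g(q^*(T))>0.$$

Let $\beta^*$ play $b^*$ until the state leaves $\Omega$, and then keep it in the generator's corridor. If the state leaves, the payoff is nonpositive. Otherwise $\psi(T)\in(0,\pi/2)$, and (6) gives

$$\log\frac{g(q(T))}{g(q^*(T))}\le\int_{\psi^*}^{\psi(T)}\big(M(s,k^*)+2\cot2s\big)\,ds. \tag{15}$$

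On $(0,\pi/2)$ we have $a^*=\kappa$, so $M(s,k^*)\le m(s,k^*;\kappa,\kappa)=-2\cot2\psi^*$. Equality holds for $s\le\psi^*$, since $\tan\psi^*<1<\kappa/k^*$. The integrand in (15) is thus positive before $\psi^*$ and negative after it, so the integral is nonpositive.

Hence $\beta^*$ is optimal and $v(T,q)=g(q^*(T))$. To obtain this payoff against $\beta^*$, the discriminator needs $m=M$ almost everywhere along the path. By Lemma 2, this forces $a=a^*$, so the play is $q^*$.

**Step 4: every horizon.** After any initial play, the continuation of an optimal strategy of the discriminator still guarantees $v(T,q)$. Thus

$$v(T-t,q(t))\ge v(T,q)>0$$

for every reply. Applying item 1 to both sides gives the lower bound on $|q(t)|^2$. Positivity also keeps the state in one translate of $\Omega$, so $\psi(t)-\psi(0)\ge t-C$. Under $b^*$, inequality (12) then gives the upper bound. ∎

**Some remarks.**

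- The rule $b^*$ is a shortened WoLF. The generator learns fast when it starts losing, but slows down before it stops losing. A discriminator that copies it preserves the radius, but falls behind the corridor and loses the sign of the payoff. It can keep the sign only by giving up radius.
- If $g=\sum_jw_j\theta_j$ and each coordinate has its own learning rate, the game splits into scalar games, and Theorem 1 applies to each.
- With one rate per player, convergence of the parameters cannot extend to all dimensions. For $g=w_1\theta_1+w_2\theta_2$, the quantity $w_1\theta_2-w_2\theta_1$ is conserved under all controls. The value is bounded by Proposition 1, and we leave open whether it tends to zero.

### 5.2 Unequal Clipping Ratios

We return to general intervals. The case $\rho_w<\rho_\theta$ follows from the one below by exchanging the players and changing the sign of $v$.

**Theorem 2.** *Suppose that $\rho_w>\rho_\theta$.*

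1. *For $g=w\theta$, let $\Lambda>0$ be the solution of*
$$2\int_0^{\Lambda/2}P(k)\,dk=\log\frac{\rho_w}{\rho_\theta}.$$
*There is $\tau_0$ such that $ce^{\Lambda T}|q|^2\le v(T,q)\le Ce^{\Lambda T}|q|^2$ for all $q$ and all $T\ge\tau_0$.*
2. *For $g=w^\top A\theta$ in any dimension, $v(T,q)\to+\infty$ exponentially fast at every $q$ with $\nabla g(q)\ne0$.*

*Proof (For Theorem 2).* **Item 1.** Lemma 2 gives $\Gamma(\Lambda/2)=0$. Therefore

$$N(q)=r^2\exp\Big(-\int_0^\psi M(s,\Lambda/2)\,ds\Big)$$

is well defined on the plane and comparable to $|q|^2$. By (6), the quantity $e^{-\Lambda t}N(q(t))$ is nondecreasing if $a=a_{\Lambda/2}$, and nonincreasing if $b=b_{\Lambda/2}$. Hence $S_\tau N=e^{\Lambda\tau}N$. By monotonicity, it suffices to find $\tau_0$ with $v(\tau_0,q)\ge c|q|^2$.

The hypothesis means that $\omega_{+-}>\omega_{-+}$. Put $s=-\omega_{-+}\tau$, and let $p$ be the multiple of $\pi/2$ in $(s,s+\pi/2]$. Then

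$$X_\tau(0)\le F^{-1}(s)<p\le G^{-1}(s+\pi/2)=Y_\tau(\pi/2).$$

So the discriminator's corridor for $[0,\pi/2]$ never closes. Its width is $(\omega_{+-}-\omega_{-+})\tau+O(1)$, which exceeds $\pi$ at some $\tau_0$. For small $\epsilon$, the corridor for $[\epsilon,\pi/2-\epsilon]$ also has positive width on $[0,\tau_0]$ and width above $\pi$ at $\tau_0$. By Lemma 1, the discriminator can reach this target modulo $\pi$ from every angle. Since $r(\tau_0)\ge c\,r(0)$, the required bound follows.

**Item 2.** A singular value decomposition splits the system into modes $q_j=(w_j,\theta_j)$ with

$$\dot w_j=as_j\theta_j,\qquad\dot\theta_j=-bs_jw_j,\qquad g=\sum_js_jw_j\theta_j.$$

Discard the kernel directions and the modes that start at zero. Let $s_1$ be the largest remaining singular value. After rescaling $w$, we may assume that $a_-/b_-<1<a_+/b_+$. For small $\epsilon$, the discriminator can then play

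$$a=(1+\epsilon\operatorname{sgn}(w_1\theta_1))\,b.$$

In the clock $\int_0^tb$, the factor $a/b$ does not depend on the generator's control. It is periodic, with a period that tends to $\pi/s_1$ as $\epsilon\to0$. Every mode thus solves a periodic linear equation whose monodromy matrix has determinant one.

The quantity $w_1^2+(a/b)\theta_1^2$ is conserved on each quadrant. So one period multiplies $q_1$ by $-\sqrt{(1+\epsilon)/(1-\epsilon)}$, and the other multiplier of this equation has modulus below one. Consequently, each mode with $s_j=s_1$ equals $\gamma_jq_1+O(1)$ for some constant $\gamma_j$. If $s_j<s_1$, the trace of the monodromy matrix tends to $2\cos(\pi s_j/s_1)\in(-2,2)$. Such a mode is bounded for small $\epsilon$, and we set $\gamma_j=0$.

Uniformly in $b$, the state therefore grows exponentially and stays within bounded distance of the plane $\{(\gamma_jp)_j:p\in\mathbb R^2\}$. This plane is invariant under all controls, and the game on it is a rescaled scalar game. By item 1, $v(\tau_0/s_1,\cdot)$ is positive on the plane away from $0$. By continuity and homogeneity, it dominates a positive multiple of $|q|^2$ on a conic neighborhood of the plane. Applying the semigroup property at time $T-\tau_0/s_1$ completes the proof. ∎

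Strong convexity does not always prevent this explosion.

**Corollary 1.** *Fix the clipping bounds. Then $\rho_w=\rho_\theta$ if and only if $v(T,q)\to\min_\theta\max_wg$ for every $q$ and every strongly concave-convex $g$ with Lipschitz gradient.*

*Proof (For Corollary 1).* Suppose that the ratios are equal, and let $(\bar w,\bar\theta)$ be the saddle point. Along the flow $\phi$ of Proposition 1, strong monotonicity makes $\gamma|w-\bar w|^2+|\theta-\bar\theta|^2$ decay exponentially. Hence the value converges to $g(\bar w,\bar\theta)$.

Otherwise, assume by symmetry that $\rho_w>\rho_\theta$. For $g=w\theta$, the preceding proof gives $S_{\tau_0}g\ge c|q|^2$ and $S_{\tau_1}|\cdot|^2\ge3|q|^2$ for some $\tau_1$. Replace $g$ by $w\theta+\frac\mu2(\theta^2-w^2)$. On bounded time intervals, paths change by $O(\mu)|q|$, uniformly in the controls. For small $\mu>0$, the two inequalities persist with constants $c/2$ and $2$. Iterating them gives $v(\tau_0+n\tau_1,q)\to\infty$ for $q\neq0$. ∎

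### 5.3 Gradient Noise

Let $g=w\theta$, with both intervals equal to $[1/\kappa,\kappa]$. In (2), take $\sigma_w=g_w$ and $\sigma_\theta=g_\theta$, the choice that Guo and Mounjid use to derive their optimizer. With constant equal rates, $\mathbb E|q(t)|^2$ now grows exponentially. Denote the value by $v^\eta$.

**Theorem 3.** *For every $\lambda'\in(0,\lambda)$ there are $\eta_0,C'>0$ such that*

$$|v^\eta(T,q)|\le C'e^{-\lambda'T}|q|^2\qquad\text{for all }\eta\le\eta_0,\ T\ge0,\ q\in\mathbb R^2.$$

*Proof (For Theorem 3).* Again $v^\eta=r^2f$, where $f$ is continuous and satisfies (13). Fix $\tau_0>0$. We first show that $\{f(\tau_0,\cdot)>0\}$ lies, modulo $\pi$, in an interval of length $\pi/2$.

Every component $O$ of $\{f>0\}$ in $[0,\tau_0]\times(\mathbb R/\pi\mathbb Z)$ meets $\{\tau=0\}$. Suppose not, and take $K>\kappa+\eta\kappa^2$. For small $\epsilon$, the function $e^{-K\tau}f-\epsilon/(\tau_0-\tau)$ attains a positive maximum $\mu$ over $O$ at a point with $0<\tau<\tau_0$. Then $(\mu+\epsilon/(\tau_0-\tau))e^{K\tau}|q|^2$ touches $v^\eta$ from above. Under any controls, the drift of $|q|^2$ is at most $(\kappa+\eta\kappa^2)|q|^2$. This contradicts the subsolution inequality.

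Lift to the strip $[0,\tau_0]\times\mathbb R$. Let $E$ be the set of angles $\psi$ such that $(\tau_0,\psi)$ is joined to $(0,\pi/4)$ by a path in $\{f>0\}$. We have shown that $\{f(\tau_0,\cdot)>0\}=E+\pi\mathbb Z$.

Suppose that $\psi,\psi'\in E$ and $\psi'>\psi+\pi/2$. Translate the path ending at $\psi$ by $\pi/2$. By (13), the translate lies in $\{f<0\}$. It starts to the right of the path ending at $\psi'$ and finishes to its left, so the two paths meet. This is impossible, and hence $E$ has diameter at most $\pi/2$.

Let $n(\tau)=\max_\psi f=\max_\psi|f|$. Fix a Lipschitz $\pi$-periodic function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\pi/2,0]$ and to $0$ on $[\epsilon_0,\pi/2-\epsilon_0]$. For some $\xi$,

$$v^\eta(\tau_0,\cdot)\le n(\tau_0)\varphi,\qquad\varphi=r^2\chi(\psi-\xi).$$

Over a horizon $T_1$, let the generator apply the rule of Lemma 3 to a noiseless copy of the state driven by the same controls. By Gronwall's lemma, for $\eta\le1$ the two terminal states differ in $L^2$ by at most $C_{T_1}\sqrt\eta\,|q|$. Since $|\varphi(p)-\varphi(p')|\le C(|p|+|p'|)|p-p'|$, the semigroup property gives

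$$n(\tau_0+T_1)\le\big(Ce^{-\lambda T_1}+C_{T_1}\sqrt\eta\big)\,n(\tau_0),$$

with constants independent of $\tau_0$. Choose $T_1$, and then $\eta_0$, so that the factor is at most $e^{-\lambda'T_1}$. Since $n$ is bounded on $[0,T_1]$ uniformly in $\eta\le1$, iteration gives the result. ∎

## 6 Numerical Illustration

The table evaluates $k^*$ and formula (9) for several common clipping ratios. The last column is the factor by which the squared distance to the equilibrium shrinks in each half-turn of the spiral.

| Clipping ratio $\kappa^2$ | $k^*$ | $\lambda$ | $e^{-\pi\lambda}$ |
|---|---|---|---|
| 2 | 0.544 | 0.027 | 0.919 |
| 4 | 0.533 | 0.104 | 0.721 |
| 16 | 0.501 | 0.376 | 0.307 |
| 100 | 0.465 | 0.869 | 0.065 |

## A Proof of Lemma 4

We first build a function for which the map in (a) is constant for every $k$. We then restore convexity by corrections that vanish at $k^*$.

**The uncorrected function.** Let

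$$B(k)=\max_{0<s<\pi/2}\Big\{\log\big(\tfrac12\sin2s\big)-\frac{2ks}\kappa\Big\}=\log\frac{\kappa}{2\sqrt{\kappa^2+k^2}}-\frac k\kappa\operatorname{arccot}\frac k\kappa.$$

This function is smooth and convex, and $B(k)=\frac\pi\kappa k^--\log(1+|k|)+O(1)$. For $|\psi|\le\pi/2$, set

$$Q(\psi,k)=2\int_0^\infty(-k-s)^+d_1(s)\,ds-\int_0^\psi M(s,k)\,ds.$$

Then $Q$ is $C^1$ in $k$. Also $Q(\psi,0)=0$, because $a_0=b_0$ gives $M(\cdot,0)=0$.

By Lemma 2, $M$ is piecewise linear in $k$, with slope $-2/\nu$. We integrate its slope jumps over the angle, using $d\psi/\nu=dz/(a+bz^2)$, and take the position of each kink as the new variable. With $\zeta=-z$, this gives the following contributions to the second derivative in $k$.

| Quadrant | Kink at | Half the slope jump, per unit of $z$ | Density in $k$ |
|---|---|---|---|
| $z>0$ | $-\kappa z$ | $\frac{\kappa}{1+\kappa^2z^2}-\frac1{\kappa(1+z^2)}$ | $d_1$ |
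| $z>0$ | $\kappa/z$ | $\frac1{\kappa(1+z^2)}-\frac{\kappa}{\kappa^2+z^2}$ | $-d_1$ |
| $z<0$ | $-1/(\kappa\zeta)$ | $\frac\kappa{1+\kappa^2\zeta^2}-\frac\kappa{1+\zeta^2}$ | $-d_2$ |
| $z<0$ | $\zeta/\kappa$ | $\frac\kappa{1+\zeta^2}-\frac\kappa{\kappa^2+\zeta^2}$ | $d_2$ |

Therefore

$$\tfrac12Q_{kk}=\begin{cases}d_1\mathbf 1_{k<-\kappa z}+d_1\mathbf 1_{k>\kappa/z},&0\le\psi\le\pi/2,\\ d_1\mathbf 1_{k<0}-d_2\mathbf 1_{k<-1/(\kappa\zeta)}+d_2\mathbf 1_{0<k<\zeta/\kappa},&-\pi/2\le\psi\le0.\end{cases} \tag{16}$$

For $\psi\ge0$, the function $Q(\psi,\cdot)$ is convex and $Q_k(\psi,0)=2\psi/\kappa$. Hence

$$Q(\psi,k)\ge2k\psi/\kappa,\quad\text{with equality for }-\kappa z\le k\le\kappa/z. \tag{17}$$

Since $Q(-\frac\pi2,\cdot)=Q(\frac\pi2,\cdot)+\Gamma$, equations (10) and (17) give

$$Q(-\tfrac\pi2,k)=(\pi/\kappa-2\pi)k+D(|k|),\qquad k\le0. \tag{18}$$

**The corrections.** Fix $\psi\in[-\pi/2,0]$ and put $j=\min(\zeta/\kappa,k^*)$. Let $\widehat Q(\psi,\cdot)$ be the greatest convex minorant of $Q(\psi,\cdot)$ on $(-\infty,0]$. Define

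$$R_1(\psi,k)=2\int_0^j(s-k^+)^+h(s)\,ds,\qquad R_2(\psi,k)=(Q-\widehat Q)(\psi,k)\,\mathbf 1_{k\le0}.$$

Both vanish at $\psi=0$, and we set them to zero for $\psi>0$. Let

$$\Psi=B+Q-R_1-R_2\qquad\text{for }-\pi/2\le\psi<\pi/2,$$

and extend it by $\Psi(\psi+\pi,k)=\Psi(\psi,k)+2\pi k+\pi\lambda$.

**Convexity.** Only $\psi\in[-\pi/2,0)$ needs checking. On $k<0$, the function $Q-R_1-R_2$ is $\widehat Q$ minus a constant. On $k>0$, half of its second derivative is $d_2\mathbf 1_{k<\zeta/\kappa}-h\mathbf 1_{k<j}\ge0$. Its right slope at $0$ is $Q_k(\psi,0)+2\int_0^jh$. It therefore suffices to prove

$$Q(\psi,k)\ge\Big(Q_k(\psi,0)+2\int_0^jh\Big)k,\qquad k\le0. \tag{19}$$

Indeed, $\widehat Q$ then lies between this line and $Q$. So it is continuous at $0$, vanishes there, and has left slope at most that of the line.

Suppose first that $j=k^*$. Then $2\int_0^jh=2(P(0)-\pi)=D'(0)$. By (16), the function $Q(\psi,\cdot)-Q(-\frac\pi2,\cdot)$ is convex on $k\le0$, so it lies above its tangent at $0$. By (18) and $D\ge0$,

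$$Q(-\tfrac\pi2,k)\ge\big(Q_k(-\tfrac\pi2,0)+D'(0)\big)k.$$

Adding the two inequalities gives (19).

Suppose next that $j=\zeta/\kappa<k^*$. By (16), the negative part of $Q_{kk}$ on $k<0$ has total mass $2\int_{1/(\kappa\zeta)}^\infty h^+$. So (19) follows from

$$\int_{1/(\kappa\zeta)}^\infty h^+(k)\,dk\le\int_0^{\zeta/\kappa}h(k)\,dk. \tag{20}$$

To prove (20), substitute $u=\arctan(\kappa k)$. The integrand becomes $\kappa(\kappa^{-2}+k^2)h^+(k)$, which is nonincreasing in $u$ by (8). The two ranges become $[\pi/2-\arctan\zeta,\pi/2)$ and $[0,\arctan\zeta]$. They have equal length, so (20) holds.

**Property (a).** Since $h\ge0$ on $[0,k^*]$, the correction $R_1$ is nonincreasing in $\psi$. So is $R_2$. Indeed, for $\psi'<\psi\le0$, the difference $H=Q(\psi,\cdot)-Q(\psi',\cdot)$ is convex on $k\le0$. Thus $\widehat Q(\psi',\cdot)+H$ is a convex minorant of $Q(\psi,\cdot)$, which gives $R_2(\psi,\cdot)\le R_2(\psi',\cdot)$. This proves monotonicity within a period.

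It remains to check the jump of $\Psi$ at $-\pi/2$. By (10), this jump equals

$$\pi\lambda-\operatorname{sgn}(k)D(|k|)-(R_1+R_2)(-\tfrac\pi2,k).$$

Integration by parts gives $R_1(-\frac\pi2,k)=\pi\lambda-D(k^+)$ for $k\le k^*$, and $R_1=0$ for $k\ge k^*$. By (18), $R_2(-\frac\pi2,k)\le D(|k|)$ for $k\le0$. Since $D\le\pi\lambda$, the jump is nonnegative for all $k$. At $k^*$, the jump and both corrections vanish. This proves (a).

**Upper semicontinuity.** The functions $Q$ and $R_1$ are continuous in $\psi$. The minorant $\widehat Q$ is an infimum of convex combinations of values of $Q$, so it is upper semicontinuous in $\psi$. At the jumps between periods, $\Psi$ takes the larger value.

**Property (b).** For $0<\psi<\pi/2$, we have $\Psi=B+Q$. Since $\log\sin2s$ is concave, $B(k)+2k\psi/\kappa$ has minimum $\log(\frac12\sin2\psi)$, attained at

$$k=\kappa\cot2\psi=\tfrac\kappa2(1/z-z)\in[-\kappa z,\kappa/z].$$

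Now apply (17).

**Property (c).** The corrections lie between $0$ and $\pi\lambda$. Also $|Q_{kk}|\le2(d_1+d_2)=O(k^{-4})$ and $Q(\psi,0)=0$. Hence, on each half-line in $k$, the function $Q$ is within a uniform constant of $k$ times its limiting slope. By Lemma 2 and $\int_0^\infty d_1=\frac\pi2(1-1/\kappa)$, these slopes are $2F(\psi)$ at $+\infty$ and $2G(\psi)-\pi+\pi/\kappa$ at $-\infty$. Adding $B$ proves (c) on one period, and the extension rule preserves it. ∎
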